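# When Is Portfolio Standard Deviation Submodular?

Claude

*Autonomous unpublished manuscript*

**Abstract.** When margin is a submodular function of a set of trades, an optimal allocation of trades between two channels is supported by per-trade charges. We determine what this assumption requires when margin is proportional to standard deviation. Call a trade a hedge if removing it raises the standard deviation of the full book. A book without hedges has a submodular standard deviation if and only if the covariance of any two distinct trades is at most the product of their incremental margins. Its standard deviation is then a coverage function. With a single hedge, deciding submodularity is coNP-complete. With or without hedges, submodularity forces the second eigenvalue of the correlation matrix to be at most 4. Single-factor structure also governs approximate submodularity. If the standard deviation of any book is within a factor $K$ of an increasing submodular function, then it is within a factor $\exp(O(K^2))$ of that of a single-factor model with nonnegative loadings, whatever the number of trades. The order of the exponent is optimal. Among increasing standard deviations on $N$ trades, the largest multiplicative distance to submodularity is of order $N^{1/4}$.

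**Keywords:** margin • risk • correlation • submodularity • factor models

## 1. Introduction

This paper asks which covariance matrices make the standard deviation of a portfolio a submodular function of its trades, either exactly or up to a bounded factor.

The question comes from the market for over-the-counter derivatives. A dealer with a book $S$ of trades may be able to divide it between two channels, such as a central counterparty and a bilateral account. Each channel collects margin according to the risk of the portfolio it receives. Ghamami and Glasserman (2019) observed that if the margin functions $F$ and $G$ are submodular and vanish on the empty set, the intersection theorem of Edmonds (1970) gives

$$\min_{A\subseteq S}\{F(A)+G(S\setminus A)\}=\max\Big\{\sum_{i\in S}\min(x_i,y_i):x\in B(F),\ y\in B(G)\Big\}.\tag{1}$$

Here $B(F)$ consists of the vectors of per-trade charges that sum to $F(S)$ and charge no subset $A$ more than $F(A)$. From (1) they derive margin attributions, valuation adjustments between counterparties, and comparisons of systemwide costs.

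The reach of this theory depends on when risk is submodular. The central case is standard deviation, to which value-at-risk and expected shortfall are proportional for centered elliptical distributions with finite variance. Ghamami and Glasserman find several sufficient conditions, covering uncorrelated, perfectly correlated, exchangeable, and certain negatively correlated trades. They also consider functions that are only close to submodular. Their results leave open what these cases have in common, whether a given matrix can be tested efficiently, and how much approximation enlarges the class.

We answer these questions in two steps. The first concerns exact submodularity. Let $m_i$ be the amount by which the standard deviation of the full book falls when trade $i$ is removed. If every $m_i$ is nonnegative, the exponentially many inequalities that define submodularity reduce to

$$\operatorname{Cov}(X_i,X_j)\le m_im_j,\qquad i\ne j,$$

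where $X_i$ is the loss on trade $i$. We parametrize all such matrices. Each is the sum of one common factor and a residual with weak nonpositive correlations. The sign assumption is essential: with one negative $m_i$, recognition is coNP-complete.

The second step concerns approximation. One might hope to treat a book with many risk factors by replacing its standard deviation with a well-chosen increasing submodular function. We prove that this can be done within a bounded factor if and only if it can be done within a bounded factor by a single-factor model with nonnegative loadings and uncorrelated residuals, as in Sharpe (1963). The statement holds for all covariance matrices, with bounds independent of the number of trades.

Submodularity of the square root of a quadratic form also matters in integer programming. Atamtürk and Narayanan (2008) exploit it in the diagonal case, and Atamtürk and Gómez (2020) handle correlations by splitting off a diagonal part. Zhang et al. (2018) give a sufficient condition for nonpositive correlations that also appears in Ghamami and Glasserman (2019). The same set function gives the cost in inventory centralization games with normal demands (Burer and Dror 2012). Özen et al. (2011) study convexity of such games, mainly for independent demands. For a quadratic function itself, submodularity is a sign condition (Nemhauser et al. 1978), while for quartic polynomials it is hard to recognize (Crama 1989). We know of no earlier characterization for standard deviation. Wang and Yu (2026) study a different property, submodularity under pointwise maxima and minima of losses.

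Our approximation theorem is a dimension-free stability result, in the spirit of the theorem of Kalton and Roberts (1983) on nearly additive set functions. Its proof uses the correlation gap bound of Calinescu et al. (2007) and Agrawal et al. (2012). We measure distances between classes of set functions as in Devanur et al. (2013).

Section 2 treats exact submodularity and Section 3 treats approximation. Section 4 returns to the allocation problem. The longer proofs are in the appendices.

## 2. Submodular Covariance Matrices

Let $S=\{1,\dots,N\}$ index losses $X_1,\dots,X_N$ with covariance matrix $\Sigma=(\sigma_{ij})$, and write $\sigma_i^2=\sigma_{ii}$. For a vector $a$ and a set $A\subseteq S$, write $a(A)=\sum_{i\in A}a_i$. The standard deviation of portfolio $A$ is

$$\sigma(A)=\Big(\sum_{i,j\in A}\sigma_{ij}\Big)^{1/2}.$$

It is *increasing* if $\sigma(A)\le\sigma(B)$ whenever $A\subseteq B$. It is *submodular* if, for all $A$ and all distinct $i,j\notin A$,

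$$\sigma(A\cup\{i,j\})-\sigma(A\cup\{i\})-\sigma(A\cup\{j\})+\sigma(A)\le0.\tag{2}$$

The *incremental margin* of trade $i$ is

$$m_i=\sigma(S)-\sigma(S\setminus\{i\}),$$

and we call $i$ a *hedge* if $m_i<0$. A submodular $\sigma$ is increasing exactly when the book has no hedge.

### 2.1. A Characterization

A *coverage function* has the form

$$g(A)=\sum_{T\subseteq S:\ T\cap A\ne\emptyset}\lambda_T,\qquad\lambda_T\ge0.$$

Each group $T$ carries a fixed charge, which a portfolio pays if it contains any member of the group. Coverage functions are increasing and submodular.

**Theorem 2.1.** *For a covariance matrix $\Sigma$, the following are equivalent.*

(i) *The function $\sigma$ is increasing and submodular.*

(ii) *We have $m_i\ge0$ for all $i$, and $\sigma_{ij}\le m_im_j$ for all $i\ne j$.*

(iii) *There are numbers $b_i\ge0$ and $w_{ij}=w_{ji}\ge0$, with $w_{ii}=0$, such that*

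$$\sigma_{ij}=b_ib_j-w_{ij}\ \ (i\ne j),\qquad\sigma_i^2=b_i^2+2\kappa b_i+2\sum_jw_{ij},\qquad\kappa=\Big(\sum_{i,j}w_{ij}\Big)^{1/2}.\tag{3}$$

(iv) *The function $\sigma$ is a coverage function.*

*Every choice of $b$ and $w$ in* (iii) *defines a covariance matrix, and its incremental margins are $m_i=b_i$.*

Condition (ii) takes $O(N^2)$ arithmetic operations and square roots to check. Each inequality involves at most three square roots, so for rational $\Sigma$ the test can be carried out exactly in polynomial time. Condition (iii) lists each admissible matrix exactly once. Condition (iv) shows that, for standard deviation, the signs of the first two orders of differences determine the signs of all higher orders.

Proposition 2.4 of Ghamami and Glasserman (2019) and proposition 4.1 of Zhang et al. (2018) are obtained from (ii) by lowering the threshold $m_im_j$ to zero. Ghamami and Glasserman also give the counterexample

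$$\Sigma=\begin{pmatrix}2&1&2\\1&2&2\\2&2&5\end{pmatrix}.$$

It narrowly fails the test, because $m_1m_3=(\sqrt{19}-\sqrt{11})(\sqrt{19}-\sqrt6)\approx1.99$ and $\sigma_{13}=2$.

### 2.2. Books with a Hedge

Unless P = NP, no efficient test extends to books with even one hedge.

**Theorem 2.2.** *Deciding whether a rational positive definite matrix has a submodular standard deviation is coNP-complete. This remains true for books with exactly one hedge.*

### 2.3. The Number of Factors

Hedges make recognition hard, but they do not make room for a second large factor.

**Theorem 2.3.** *Suppose all variances are positive and $\sigma$ is submodular. Then the second largest eigenvalue of the correlation matrix is at most $4$. If $\sigma$ is also increasing, this eigenvalue is at most $3/2$, and $3/2$ is attained.*

The eigenvalues of a correlation matrix sum to $N$. A book therefore cannot be submodular if its second principal component explains more than a fraction $4/N$ of the standardized variance. For 1,000 trades, this threshold is 0.4%.

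## 3. Approximate Submodularity

Throughout this section all variances are positive. We say that $g$ *approximates $\sigma$ within a factor $K$* if

$$\sigma(A)\le g(A)\le K\sigma(A)\qquad\text{for all }A\subseteq S.$$

Let $K(\Sigma)$ be the infimum of these factors over increasing submodular $g$, with the value $\infty$ if there is none. If $\sigma$ is increasing, it costs nothing to require that $g$ be increasing, because a submodular $g$ can be replaced by $A\mapsto\min_{B\supseteq A}g(B)$.

### 3.1. Single-Factor Models

Consider losses $b_iZ+\sqrt{c_i}\,\epsilon_i$, where $Z,\epsilon_1,\dots,\epsilon_N$ are uncorrelated with unit variance. Their standard deviation function is

$$\tilde\sigma(A)=\sqrt{b(A)^2+c(A)},\qquad b,c\in\mathbb R_+^N.\tag{4}$$

Let $D(\Sigma)$ be the infimum of the factors within which a function of the form (4) approximates $\sigma$.

The function $\tilde\sigma$ need not be submodular, but it is approximated within $\sqrt2$ by the increasing submodular function $b(A)+\sqrt{c(A)}$. Hence $K(\Sigma)\le\sqrt2\,D(\Sigma)$. The main result of this section is a converse.

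**Theorem 3.1.** *There is an absolute constant $C$ with the following properties.*

(i) *For every $\Sigma$,*

$$K(\Sigma)/\sqrt2\ \le\ D(\Sigma)\ \le\ \exp\big(CK(\Sigma)^2\big).$$

(ii) *For every integer $r\ge1$, there is a $\Sigma$ with nonnegative entries such that $K(\Sigma)\le35\sqrt r$ and $D(\Sigma)\ge2^{r-1}$.*

(iii) *If $\sigma$ is increasing, then also $D(\Sigma)\le CK(\Sigma)\sqrt{\log(2N)}$.*

By (i), a family of books of any sizes has uniformly bounded $K$ if and only if it has uniformly bounded $D$. The submodular approximations may depend on exponentially many parameters, yet the $2N$ parameters in (4) suffice. Part (ii) shows that the exponent has the right order. By (iii), the exponential loss can occur for increasing $\sigma$ only in very large books.

The proof of (i) first finds a common factor for each level of portfolio risk. These factors may differ from level to level. We show that if they cannot be merged into one vector of loadings, then many nearly uncorrelated, well-diversified portfolios exist at a single level. That configuration is incompatible with approximate submodularity.

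### 3.2. The Distance to Submodularity

For increasing $\sigma$, we can identify $K(\Sigma)$ up to an absolute constant. For any $\Sigma$, put $d_i=\sigma_i^2$ and $\bar\sigma(A)=\max_{B\subseteq A}\sigma(B)$, and define

$$\gamma(\Sigma)=\sup\frac{E\,\bar\sigma(A)}{\sqrt{x^\top\Sigma x+d^\top x}}.\tag{5}$$

The supremum is over random subsets $A$ of $S$ whose vector of marginals $x_i=P(i\in A)$ is nonzero. This is a variant of the correlation gap of Agrawal et al. (2012). Write $K_{\rm cov}(\Sigma)$ for the best factor of approximation by coverage functions, and put $c_0=e/(e-1)$.

**Theorem 3.2.** *If $\sigma$ is increasing, then*

$$\gamma(\Sigma)/c_0\ \le\ K(\Sigma)\ \le\ K_{\rm cov}(\Sigma)\ \le\ 14c_0\,\gamma(\Sigma)\ \le\ 39N^{1/4}.$$

*For every perfect square $N$, some $\Sigma$ with nonnegative entries has $K(\Sigma)\ge0.44N^{1/4}$.*

In particular, $K_{\rm cov}\le36K$ for increasing standard deviations. In contrast, a general increasing submodular function can be a factor $\Omega(N^{1/3}/\log^2N)$ away from every coverage function (see Devanur et al. 2013).

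## 4. Risk Allocation

Submodularity is sufficient for (1). For an increasing standard deviation it is also necessary, if (1) is to hold whichever admissible risk model the other channel uses.

**Proposition 4.1.** *Let $F=\sigma$ be an increasing standard deviation. Then* (1) *holds for every increasing submodular standard deviation $G$ if and only if $\sigma_{ij}\le m_im_j$ for all $i\ne j$.*

**Proof.** Sufficiency follows from Theorem 2.1 and the intersection theorem. For necessity, suppose $\sigma_{ij}>m_im_j$. Put $s=\sigma(S)$ and $\Delta=s-\sigma(S\setminus\{i,j\})$. Expanding variances gives

$$\sigma^2(S\setminus\{i,j\})=(s-m_i-m_j)^2+2(\sigma_{ij}-m_im_j),\tag{6}$$

so $\kappa=m_i+m_j-\Delta$ is positive. Monotonicity gives $\Delta\ge\max(m_i,m_j)$.

Define $G$ through (3), with $b_i=\Delta-m_j$, $b_j=\Delta-m_i$, and $b_l=s$ for all other $l$. Take $w_{ij}=w_{ji}=\kappa^2/2$ and all other weights zero. Then $G(\{i\})=m_i$, $G(\{j\})=m_j$, and $G(\{i,j\})=\Delta$. On any set containing another trade, $G\ge s$. The left side of (1) therefore equals $s$.

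For $x\in B(F)$ and $y\in B(G)$, the sum on the right side is at most $x(S\setminus\{i\})+y_i$, and at most $x(S\setminus\{j\})+y_j$. The average of these two bounds is at most $(2s-m_i-m_j+\Delta)/2<s$. □

## 5. Concluding Remarks

Submodularity of standard deviation expresses the presence of at most one large common factor. For books without hedges, it can be checked from the covariances and the incremental margins of the full book. Allowing approximation by increasing submodular functions admits exactly those books whose risk is comparable to that of a single-factor model with nonnegative loadings.

Two questions remain. Our approximations are existence results, and we do not know whether $K(\Sigma)$ can be estimated within a constant factor in polynomial time. We also do not characterize the standard deviations that are close to submodular functions when neither is required to be increasing.

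## Appendix A. Proofs for Section 2

**Proof of Theorem 2.1.** Write $s=\sigma(S)$.

(i) ⇒ (ii). Monotonicity gives $m_i\ge0$. Submodularity gives $0\le\sigma(S\setminus\{i,j\})\le s-m_i-m_j$. Identity (6), which holds for every $\Sigma$, then gives $\sigma_{ij}\le m_im_j$.

(ii) ⇒ (iii). Put $b=m$, $w_{ii}=0$, and $w_{ij}=m_im_j-\sigma_{ij}$ for $i\ne j$. For every $B\subseteq S$,

$$\sigma^2(S\setminus B)=(s-b(B))^2-\sum_{i,j\in B}w_{ij}.\tag{A.1}$$

Indeed, both sides reduce to multilinear polynomials of degree at most two in the indicator vector of $B$. They agree on the empty set and on singletons, and both have coefficient $2\sigma_{ij}$ on the pair $\{i,j\}$.

We claim that $s-b(S)\ge0$. If $s=0$, then $b_i=-\sigma(S\setminus\{i\})\le0$ and the claim holds. If $s>0$, let $Z=\sum_iX_i/s$. The Cauchy–Schwarz inequality gives $\sigma(S\setminus\{i\})\ge s-\operatorname{Cov}(X_i,Z)$. Thus $b_i\le\operatorname{Cov}(X_i,Z)$, and summing over $i$ proves the claim.

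Taking $B=S$ in (A.1) now gives $s-b(S)=\kappa$. Taking $B=S\setminus\{i\}$ gives

$$\sigma_i^2=(\kappa+b_i)^2-\kappa^2+2\sum_jw_{ij},$$

which completes (3).

(iii) ⇒ (iv). For any choice of the parameters in (3), the matrix $\Sigma-bb^\top$ is diagonally dominant with nonnegative diagonal. Hence $\Sigma$ is a covariance matrix. Summing its entries over $A$ gives

$$\sigma^2(A)=(\kappa+b(A))^2-\sum_{i,j\notin A}w_{ij}.$$

It follows that $s=\kappa+b(S)$, that $m=b$, and that (A.1) holds.

If $\kappa=0$, then $\sigma(A)=b(A)$, which is a coverage function. Suppose $\kappa>0$. For $y\in[0,1]^N$, put

$$u(y)=s-b^\top y,\qquad z(y)=\sum_{i,j}w_{ij}y_iy_j.$$

Then $u\ge\kappa$ and $0\le z\le\kappa^2$. The binomial series $\sqrt{1-t}=1-\sum_{n\ge1}\alpha_nt^n$ converges on $[0,1]$, and every $\alpha_n$ is positive. Therefore

$$s-\sqrt{u(y)^2-z(y)}=b^\top y+\sum_{n\ge1}\alpha_n\,z(y)^n\,(s-b^\top y)^{1-2n}.\tag{A.2}$$

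Since $b(S)<s$, each factor $(s-b^\top y)^{1-2n}$ has a power series in $y$ with nonnegative coefficients that converges on the cube. The same is then true of (A.2), whose constant term is zero.

Let $\lambda_T$ be the sum of the coefficients of the monomials whose set of variables is exactly $T$. Evaluating (A.2) at the indicator vector of $B$ gives

$$s-\sigma(S\setminus B)=\sum_{T\subseteq B}\lambda_T.$$

Subtracting the case $B=S\setminus A$ from the case $B=S$ gives $\sigma(A)=\sum_{T\cap A\ne\emptyset}\lambda_T$.

The implication (iv) ⇒ (i) is immediate. □

**Proof of Theorem 2.2.** A violation of (2) involves four square roots of rationals and can be verified in polynomial time. The problem is therefore in coNP.

For hardness, take a graph on a set $V$ of $n$ vertices and an integer $1\le r\le n$. We construct a book that fails to be submodular exactly when the graph has an independent set of size $r$. We may assume that $n$ exceeds any fixed constant. All implied constants below are absolute. Put

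$$\varepsilon=n^{-10},\qquad\delta=n^{-40},\qquad f=\frac{r^2}{2n},\qquad f'=2n,\qquad\theta=f+f'-2r.$$

Then $ff'=r^2$, $1/(2n)\le f\le n/2$, and $n/2\le\theta\le2n$.

The book consists of $V$ and two further trades, $0$ and $0'$. Each trade in $V$ has variance $1-\varepsilon/r$. Two such trades have covariance $\varepsilon$ if they are adjacent and zero otherwise. The remaining entries are

$$\sigma_0^2=\delta f,\qquad\sigma_{0'}^2=\delta f',\qquad\sigma_{0i}=\sigma_{0'i}=-\delta/2\ \ (i\in V),\qquad\sigma_{00'}=-\delta^2\theta/4.$$

All correlations between distinct trades are $O(n^{-10})$, so the matrix is positive definite.

If $A\subseteq V$ has $k$ vertices and spans $e(A)$ edges, its variance is

$$q=k+\varepsilon\big(2e(A)-k/r\big).$$

Adding the trades $0$ and $0'$ according to indicators $\alpha,\alpha'\in\{0,1\}$ changes the variance to

$$q+\delta\alpha(f-k)+\delta\alpha'(f'-k)-\delta^2\theta\alpha\alpha'/2.\tag{A.3}$$

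In every case, including $k=0$, the standard deviation is $\sqrt k+O(n^{-8})$. We examine (2) for the three kinds of pairs.

*Two trades in $V$.* The second differences of $\sqrt k$ on $\{0,\dots,n\}$ are at most $-n^{-3/2}/4$, so (2) holds.

*One trade in $V$.* Suppose the other trade is $0$. For $k\ge1$, whether or not $0'$ is present, adding $0$ changes the standard deviation by

$$\frac\delta2\Big(\frac f{\sqrt k}-\sqrt k+O(n^{-7})\Big).\tag{A.4}$$

This decreases when a vertex is added, because $\sqrt{k+1}-\sqrt k\ge1/(2\sqrt n)$. For $k=0$, the change is at least a positive constant times $\sqrt\delta\,n^{-3/2}$, which exceeds its value $O(n\delta)$ at $k=1$. Thus (2) holds. The same argument applies to $0'$, with $f'$ in place of $f$.

*The pair $0,0'$.* For $A=\emptyset$, (2) is the triangle inequality. For $A\ne\emptyset$, expand the square root of (A.3) to second order around $q$. The left side of (2) is

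$$-\frac{\delta^2\Lambda(A)}{4q^{3/2}}+O(n^3\delta^3),$$

where

$$\Lambda(A)=(f-k)(f'-k)+\theta q=(k-r)^2+\theta\varepsilon\big(2e(A)-k/r\big).$$

If $k\ne r$, then $\Lambda(A)\ge1/2$. If $k=r$, then $\Lambda(A)=\theta\varepsilon(2e(A)-1)$, which has absolute value at least $n^{-9}/2$. In both cases the main term dominates the error. Hence (2) fails exactly when $k=r$ and $e(A)=0$.

Finally, $m_i=\sqrt n-\sqrt{n-1}+O(n^{-8})>0$ for $i\in V$. Since $f\le n/2$ and $f'=2n$, formula (A.4) at $k=n$ gives $m_0<0<m_{0'}$. The book has exactly one hedge. □

**Proof of Theorem 2.3.** Let $A^*$ maximize $\sigma$. Put $s=\sigma(A^*)$, $Z=\sum_{i\in A^*}X_i/s$, and $p_i=\operatorname{Cov}(X_i,Z)$. The matrix $M=\Sigma-pp^\top$ is the covariance matrix of the residuals $X_i-p_iZ$, so it is positive semidefinite.

Let $n_i=s-\sigma(A^*\triangle\{i\})\ge0$. The Cauchy–Schwarz inequality gives $p_i\ge n_i$ for $i\in A^*$ and $-p_i\ge n_i$ for $i\notin A^*$. Take distinct $i,j$ that are both inside or both outside $A^*$. Submodularity gives $0\le\sigma(A^*\triangle\{i,j\})\le s-n_i-n_j$. As in (6),

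$$\sigma^2(A^*\triangle\{i,j\})=(s-n_i-n_j)^2+2(\sigma_{ij}-n_in_j).$$

Hence $\sigma_{ij}\le n_in_j\le p_ip_j$, which says that $M_{ij}\le0$.

Suppose $x$ is supported on $A^*$ or on its complement, and let $|x|$ be the vector of its absolute values. Then

$$x^\top Mx\le x^\top Mx+|x|^\top M|x|\le2\sum_iM_{ii}x_i^2.$$

An arbitrary $x$ is a sum $x'+x''$ of two such vectors with disjoint supports. Therefore

$$x^\top Mx\le2x'^\top Mx'+2x''^\top Mx''\le4\sum_i\sigma_i^2x_i^2.$$

The correlation matrix is thus the sum of a rank-one matrix and a matrix with eigenvalues at most 4. This proves the first bound.

If $\sigma$ is increasing, use $M=\Sigma-bb^\top$ from (3). Then $\sum_{j\ne i}|M_{ij}|\le M_{ii}/2$, so $x^\top Mx\le\frac32\sum_i\sigma_i^2x_i^2$. For equality in the eigenvalue bound, take two uncorrelated pairs of unit-variance trades, with correlation $-1/2$ within each pair. Every $m_i$ is zero, so Theorem 2.1(ii) holds, and the eigenvalue $3/2$ occurs twice. □

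## Appendix B. Proofs for Section 3

Choose Euclidean vectors $v_i$ with $\langle v_i,v_j\rangle=\sigma_{ij}$. Write $v(x)=\sum_ix_iv_i$ and $v(A)=v(\mathbf 1_A)$. For $x\in\mathbb R_+^N$, define

$$\nu(x)=\max_{\|y\|\le1}\sum_ix_i\langle y,v_i\rangle^+.$$

This function is increasing, convex, and positively homogeneous. It satisfies $\|v(x)\|\le\nu(x)$ and $\nu(\mathbf 1_A)=\bar\sigma(A)$. In particular, $\bar\sigma$ is subadditive.

We abbreviate $\gamma(\Sigma)$ and $K(\Sigma)$ to $\gamma$ and $K$. The bound $E\bar\sigma(A)\le\sum_i\sigma_ix_i\le\sqrt{Nd^\top x}$ shows that $\gamma$ is finite. Let $\mathbb T=\{2^k:k\in\mathbb Z\}$.

We use the following correlation gap theorem (Calinescu et al. 2007, Agrawal et al. 2012). Let $g$ be increasing and submodular with $g(\emptyset)=0$. Let $A$ be a random set, and let $A'$ contain each element independently with the same marginal probability. Then $Eg(A)\le c_0Eg(A')$.

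**Lemma B.1.** *The following hold for every $\Sigma$.*

(a) *For all $A$, $\sqrt{d(A)}\le2\bar\sigma(A)$.*

(b) *We have $\gamma\le c_0K$.*

(c) *If $\xi$ is a random vector in $[0,1]^N$ with mean $x$, then $E\nu(\xi)\le\gamma\sqrt{\|v(x)\|^2+d^\top x}$.*

(d) *For each $t\in\mathbb T$ there is a vector $y_t$ with $\|y_t\|\le1$ such that, with $p_i^t=\langle y_t,v_i\rangle^+$,*

$$\bar\sigma(A)/\gamma\le p^t(A)+d(A)/t+t\quad\text{and}\quad p^t(A)\le\bar\sigma(A)\qquad\text{for all }A.$$

**Proof.** (a) For a uniformly random subset $B$ of $A$, we have $d(A)=E\|v(B)-v(A\setminus B)\|^2\le4\bar\sigma(A)^2$.

(b) If $g$ is increasing and submodular and $\sigma\le g\le K'\sigma$, then $\bar\sigma\le g$. Thus $E\bar\sigma(A)\le c_0K'E\sigma(A')$. Now use $E\sigma^2(A')=x^\top\Sigma x+\sum_id_ix_i(1-x_i)$.

(c) Given $\xi$, draw a set $A$ with marginals $\xi$. Convexity gives $E\nu(\xi)\le E\bar\sigma(A)$, and (5) applies.

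(d) The expression

$$E\big[\bar\sigma(A)/\gamma-\langle y,v(A)\rangle-d(A)/t-t\big]$$

is affine in the distribution of $A$ and in $y$. For each distribution, its minimum over the unit ball is nonpositive, by (5) and the bound $\sqrt{d^\top x}\le d^\top x/t+t$. By the minimax theorem, one vector $y_t$ makes it nonpositive for every distribution. This gives the first inequality. The second follows from $\nu(\mathbf 1_A)=\bar\sigma(A)$. □

The next lemma combines linear bounds that hold at different levels of risk.

**Lemma B.2.** *Let $f$ be subadditive with $f(\emptyset)=0$. Suppose that vectors $\ell^t\in\mathbb R_+^N$ satisfy $f(A)\le\ell^t(A)+t$ for all $A$ and all $t\in\mathbb T$.*

(a) *If $t\in\mathbb T$ and each $i\in A$ is assigned some $t_i\in\mathbb T$ with $t_i\le t$, then $f(A)\le\sum_{i\in A}\ell_i^{t_i}+2t$.*

(b) *There is a coverage function $h$ with $f(A)\le h(A)\le2c_0(\ell^t(A)+2t)$ for all $A$ and all $t\in\mathbb T$.*

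**Proof.** For (a), partition $A$ according to the value of $t_i$ and use subadditivity. The elements of $\mathbb T$ that are at most $t$ sum to $2t$.

For (b), let $s$ range over $\mathbb T$ and put $\tilde\ell_i^t=\inf_{s\le t}\ell_i^s$. By (a), $f(A)\le\tilde\ell^t(A)+2t$. As $t$ grows, $\tilde\ell^t$ decreases to a limit $\tilde\ell^\infty$. With $a^s=\tilde\ell^{s/2}-\tilde\ell^s\ge0$, we have $\tilde\ell^t=\tilde\ell^\infty+\sum_{s>t}a^s$. Define

$$h_0(A)=\tilde\ell^\infty(A)+\sum_s\min\{s,a^s(A)\}.$$

Splitting the sum at $t$ gives $h_0(A)\le\ell^t(A)+2t$.

We claim that $h_0\ge f/2$. The set of $s$ with $a^s(A)\ge s$ is bounded above. If it is nonempty and $t$ is its largest element, then $h_0(A)\ge\tilde\ell^t(A)+t\ge f(A)/2$. If it is empty, then $h_0(A)\ge\tilde\ell^t(A)\ge f(A)-2t$ for every $t$. This proves the claim.

Finally, we replace each truncated sum by a coverage function at a cost of $c_0$, as in Devanur et al. (2013). The function $s(1-e^{-a^s(A)/s})$ lies between $\min\{s,a^s(A)\}/c_0$ and $\min\{s,a^s(A)\}$. It equals $sP(T\cap A\ne\emptyset)$, where $T$ contains each $i$ independently with probability $1-e^{-a_i^s/s}$. Hence

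$$h(A)=2c_0\Big[\tilde\ell^\infty(A)+\sum_ss\big(1-e^{-a^s(A)/s}\big)\Big]$$

is a coverage function with the required bounds. □

We also need one consequence of monotonicity. Let $\Sigma^+$ and $\Sigma^-$ be the entrywise positive and negative parts of $\Sigma$. If $\sigma$ is increasing, adding $i$ to the set of trades negatively correlated with it shows that $\sum_j\sigma_{ij}^-\le d_i/2$. For $x\ge0$, this gives $x^\top\Sigma^-x\le\frac12\sum_id_ix_i^2\le\frac12x^\top\Sigma^+x$. Thus

$$x^\top\Sigma^+x\le2x^\top\Sigma x\qquad(x\ge0,\ \sigma\text{ increasing}).\tag{B.1}$$

**Proof of Theorem 3.1(i).** The lower bound was proved in Section 3.1. For the upper bound, assume $K<\infty$.

*Step 1: The loadings.* Let $\tau_i$ be the least $t\in\mathbb T$ with $p_i^t>d_i/t$, or $\infty$ if there is none. Since $p_i^t\le\sigma_i$, every such $t$ exceeds $\sigma_i$, so $\tau_i$ is well defined. Put $b_i=d_i/\tau_i$.

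Fix $t\in\mathbb T$ and apply Lemma B.2(a) with $f=\bar\sigma/\gamma$ and $\ell^s=p^s+d/s$. If $\tau_i>t$, take $t_i=t$, so that $\ell_i^{t_i}\le2d_i/t$. Otherwise take $t_i=\tau_i/2$, so that $\ell_i^{t_i}\le4b_i$. We obtain

$$\bar\sigma(A)/\gamma\le4b(A)+2d(A)/t+2t.$$

For nonempty $A$, choose $t$ between $\sqrt{d(A)}$ and $2\sqrt{d(A)}$. Then

$$\bar\sigma(A)\le\gamma\big(4b(A)+5\sqrt{d(A)}\big)\le7\gamma\sqrt{b(A)^2+d(A)}.\tag{B.2}$$

Let $L=\lfloor5\gamma^2\rfloor+1$. We will prove that

$$b(A)\le10\cdot4^L\,\bar\sigma(A)\qquad\text{for all }A.\tag{B.3}$$

This suffices. The right side of (B.2) has the form (4). By (B.3), Lemma B.1(a), and $\bar\sigma\le K\sigma$, it is at most $77\gamma4^LK\sigma(A)$. Since $\gamma\le c_0K$ and $K\ge1$, this factor is at most $\exp(CK^2)$.

*Step 2: Light classes.* Put

$$\delta_k=\tfrac12\,4^{k-L-1}\quad(1\le k\le L+1),\qquad M=2L/\delta_1.$$

Fix $A$, and call each nonempty set $A_t=\{i\in A:\tau_i=t\}$, $t\in\mathbb T$, a *class*. Trades in no class have $b_i=0$. By the definition of $\tau_i$,

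$$d(A_t)=t\,b(A_t),\qquad b(A_t)\le\langle y_t,v(A_t)\rangle\le\sigma(A_t).\tag{B.4}$$

Call a class *light* if $b(A_t)\le Mt$ and *heavy* otherwise. Summing two geometric series shows that the light classes contribute to $b(A)$ at most

$$\sum_{t\in\mathbb T}\min\{Mt,d(A)/t\}\le4\sqrt{Md(A)}\le8\sqrt M\,\bar\sigma(A)\le8\cdot4^L\,\bar\sigma(A).$$

Let $W$ be the union of the heavy classes. Since $1/\delta_1=2\cdot4^L$, inequality (B.3) follows if $\bar\sigma(W)\ge\delta_1b(W)$. Suppose, for a contradiction, that $\bar\sigma(W)<\delta_1b(W)$.

*Step 3: Segments.* Order the heavy classes by increasing $t$. A *segment* is a nonzero vector $x=\sum_t\theta_t\mathbf 1_{A_t}$, summed over heavy classes, in which $0\le\theta_t\le1$ and every nonzero coefficient other than the first and last equals 1. Its *mass* is $b^\top x$, and its *ratio* is $\phi(x)=\nu(x)/b^\top x$.

By (B.4) and monotonicity of $\nu$, a segment involving at most two classes has ratio at least $1/2$. A segment with ratio below $1/2$ therefore contains some class with coefficient 1.

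Cutting a segment at the midpoint of its mass writes it as the sum of an earlier and a later segment. We call these its *halves*. They have equal mass and share at most one class.

Suppose $\phi(x)<\delta\le1/2$. As long as one of the halves has ratio below $\delta$, replace the current segment by that half. The process stops, because the mass is halved each time and cannot fall below the smallest mass of a class. At the end, both halves have ratio at least $\delta$. By monotonicity of $\nu$, both also have ratio below $2\delta$.

*Step 4: Nearly uncorrelated portfolios.* Start with $x^1=\mathbf 1_W$, which has $\phi(x^1)<\delta_1$. For $k=1,\dots,L$, suppose $x^k$ is a segment with $\phi(x^k)<\delta_k$. Step 3 produces an earlier half $u^k$ and a later half $w^k$, of equal mass, with

$$u^k+w^k\le x^k,\qquad\phi(u^k),\phi(w^k)\in[\delta_k,2\delta_k).$$

Put $e_k=v(u^k)/\nu(u^k)$, so that $\|e_k\|\le1$. Obtain $x^{k+1}$ from $w^k$ by deleting every class with $\langle e_k,v(A_t)\rangle>4\delta_kb(A_t)$. The deleted part $z$ satisfies

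$$4\delta_k\,b^\top z\le\langle e_k,v(z)\rangle\le\nu(w^k)<2\delta_k\,b^\top w^k.$$

More than half the mass remains. Hence $x^{k+1}$ is a segment with $\phi(x^{k+1})<4\delta_k=\delta_{k+1}$, and the construction continues.

For $l>k$, every class of $u^l$ survived the deletion at stage $k$. Therefore

$$\langle e_k,e_l\rangle\le\frac{4\delta_k\,b^\top u^l}{\nu(u^l)}\le\frac{4\delta_k}{\delta_l}=4^{1-(l-k)}.$$

Summing over pairs gives

$$\|e_1+\dots+e_L\|^2\le L+\tfrac83L<4L.\tag{B.5}$$

*Step 5: A common level of risk.* Since $\phi(x^{L+1})<1/2$, some heavy class $A_{t^*}$ has coefficient 1 in $x^{L+1}$. It then has coefficient 1 in every $w^k$. Consequently every class of every $u^k$ has $t\le t^*$, and

$$\nu(u^k)\ge\delta_k\,b^\top w^k>\tfrac12\nu(w^k)\ge\tfrac12b(A_{t^*})>\tfrac12Mt^*.$$

Put $a=Mt^*/2$ and $\xi^k=a\,u^k/\nu(u^k)$. Then $\xi^k\in[0,1]^N$, $\nu(\xi^k)=a$, and $v(\xi^k)=ae_k$. Moreover,

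$$d^\top\xi^k\le t^*\,b^\top\xi^k\le t^*a/\delta_1=a^2/L.$$

Apply Lemma B.1(c) to a uniformly chosen $\xi^k$. By (B.5),

$$a\le\gamma\sqrt{4a^2/L+a^2/L}.$$

Thus $L\le5\gamma^2$, which contradicts the choice of $L$. This proves (B.3). □

**Proof of Theorem 3.1(ii).** We build a tree whose nodes are sets of trades, and give each trade $i$ a mass $\mu_i$. The root is $S$. It has level $r$ and mass 1. A node $P$ of level $k(P)\ge1$ is partitioned into children of level $k(P)-1$, all with the same mass $\varepsilon_P$. A node of level 0 consists of $4^{r+1}$ trades of equal mass.

Construct the tree in depth-first order. On reaching a node $P$ of positive level, give it so many children that $\varepsilon_P\le4^{-r}$ and that $2^r\varepsilon_P$ is smaller than the mass of every trade created so far. The intervals

$$I_P=\Big[\min_{i\in P}\mu_i,\ 2^r\varepsilon_P\Big]$$

are then disjoint for distinct nodes of the same positive level. Define $\Sigma$ by

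$$\sigma^2(A)=\sum_P4^{-k(P)}\mu(A\cap P)^2,\tag{B.6}$$

where the sum is over all nodes. This is a covariance matrix with nonnegative entries. We have $\mu_i^2\le d_i\le\frac43\mu_i^2$ and $d(A)\le\sigma^2(A)$. Every node other than the root has mass at most $4^{-r}$, so $\sigma^2(S)\le\frac73\,4^{-r}$.

*The bound on $D$.* Suppose a function (4) approximates $\sigma$ within a factor $D'\le2^r$. Singletons give $c_i\le4^rd_i$, so $c(P)\le\mu(P)^2/3$ for every node $P$ of level 0. Since $\sigma(P)\ge\mu(P)$, we must have $b(P)\ge\sqrt{2/3}\,\mu(P)$. Summing over these nodes gives $b(S)\ge\sqrt{2/3}$. Hence

$$D'\ge b(S)/\sigma(S)\ge\sqrt{2/7}\cdot2^r>2^{r-1}.$$

*The bound on $K$.* For $t\in\mathbb T$, define the additive function

$$q^t(A)=2^{-r}\mu(A)+\sum_{P:\ t\in I_P}2^{-k(P)}\mu(A\cap P).$$

The sum is over nodes of positive level and has at most $r$ terms. By the Cauchy–Schwarz inequality, $q^t(A)\le(1+\sqrt r)\sigma(A)$.

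Grouping the terms of (B.6) by parent gives

$$\sigma^2(A)=4^{-r}\mu(A)^2+\sum_{P:\ k(P)\ge1}V_P,\qquad V_P=4^{1-k(P)}\sum_{Q\text{ child of }P}\mu(A\cap Q)^2.$$

Note that $\sqrt{V_P}\le2^{1-k(P)}\mu(A\cap P)$. Divide the terms into three groups.

- The first group contains $4^{-r}\mu(A)^2$ and the terms with $t\in I_P$. Their square roots sum to at most $2q^t(A)$.
- If $t$ lies below $I_P$, then $\mu_i\le d_i/t$ for all $i\in P$. The square roots of these terms sum to at most $2d(A)/t$.
- If $t$ lies above $I_P$, then $V_P\le4^{1-k(P)}\,t\,2^{-r}\mu(A\cap P)$. These terms sum to at most $\frac43t\,q^t(A)$, whose square root is at most $q^t(A)+t$.

It follows that $\sigma(A)\le3q^t(A)+2d(A)/t+t$. Apply Lemma B.2(b) with $f=\sigma$ and $\ell^t=3q^t+2d/t$. For nonempty $A$, choosing $t$ between $\sigma(A)$ and $2\sigma(A)$ gives

$$\sigma(A)\le h(A)\le2c_0(8+3\sqrt r)\,\sigma(A)\le35\sqrt r\,\sigma(A).\qquad\square$$

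**Proof of Theorem 3.1(iii).** Use the loadings and classes from part (i). Since $\tau_i>\sigma_i$, we have $b_i<\tau_i$, and so $b(A_t)\le\min\{Nt,d(A)/t\}$. The classes with $t\le\sqrt{d(A)}/N$ or $t\ge\sqrt{d(A)}$ therefore contribute at most $4\sqrt{d(A)}\le8\sigma(A)$ to $b(A)$.

At most $\log_2(2N)$ classes remain. By (B.4) and (B.1),

$$\sum_tb(A_t)^2\le\sum_t\sigma^2(A_t)\le\mathbf 1_A^\top\Sigma^+\mathbf 1_A\le2\sigma^2(A).$$

Hence $b(A)\le\big(8+\sqrt{2\log_2(2N)}\big)\sigma(A)$. Combine this with (B.2) and parts (a) and (b) of Lemma B.1. □

**Proof of Theorem 3.2.** Here $\bar\sigma=\sigma$. The first inequality is Lemma B.1(b), and the second is immediate. For the third, apply Lemma B.2(b) with $f=\sigma/\gamma$ and $\ell^t=p^t+d/t$. For nonempty $A$, choose $t$ between $\sqrt{d(A)}/2$ and $\sqrt{d(A)}$. Then

$$\sigma(A)\le\gamma h(A)\le2c_0\gamma\big(\sigma(A)+3\sqrt{d(A)}\big)\le14c_0\gamma\,\sigma(A).$$

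To bound $\gamma$, take a random set $A$ with marginals $x$, and let $U=\{i:x_i\ge N^{-1/2}\}$. By (B.1),

$$E\sigma^2(A\cap U)\le\sum_{i,j\in U}\sigma_{ij}^+x_i\le\sqrt N\,x^\top\Sigma^+x\le2\sqrt N\,x^\top\Sigma x.$$

For the remaining trades, the Cauchy–Schwarz inequality gives

$$E\sigma(A\setminus U)\le\sum_{i\notin U}\sigma_ix_i\le N^{1/4}\sqrt{d^\top x}.$$

Together these give $\gamma\le\sqrt3\,N^{1/4}$, and $14\sqrt3\,c_0<39$.

For the lower bound, we adapt the block construction that Agrawal et al. (2012) use for subadditive costs. Take $n=\sqrt N$ uncorrelated blocks, each consisting of $n$ identical unit-variance trades, and let $A$ be a uniformly chosen block. Then $\sigma(A)=n$ and $x^\top\Sigma x=d^\top x=n$. Hence $K\ge\gamma/c_0\ge\sqrt{n/2}/c_0>0.44N^{1/4}$. □
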